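# Minimax performance bounds of adaptive MPC for noise-free linear systems with affine parameter uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adaptive controller must act before it knows the plant, so its cost can exceed the optimal cost for the true parameters. This work determines the smallest factor between the two that can be guaranteed across all affinely parametrized, noise-free linear systems with measured state and quadratic cost. Without constraints, this factor depends only on the number $d$ of uncertain directions and on the coprime factor robustness margin of the true, stabilizable plant. It grows like $\kappa^{-2d}$, where $\kappa$ is an explicit elliptic modulus. A predictive scheme that needs neither a parameter bound nor a common stabilizing gain comes arbitrarily close to it, and no deterministic controller improves on it. For stable plants with input constraints and a known bound $\eta$ on the Hankel norm, the optimal factor is exactly $1+\tau_d^2\eta^2$, where $\tau_d\sim(\ln d)/\pi$. For bounded polytopic state and input constraints, a bound relative to the optimal cost under tightened constraints is given, which is not claimed to be sharp.

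## I. Introduction

Adaptive model predictive control (MPC) refines its prediction model from closed-loop data. Stability and constraint satisfaction are well understood for tube-based schemes with set membership estimation, e.g., [2], [3]. Much less is known about the cost incurred while the model is being learned.

Moreno-Mora, Beckenbach and Streif [1] compared the infinite horizon (IH) cost $J_\infty^{\rm MPC}$ of the scheme in [2] with the optimal cost $V_\infty$ of the true noise-free system. They obtained
$$J_\infty^{\rm MPC}(x_0)\le\alpha_VV_\infty(x_0)+\text{constant offsets}+\text{a term quadratic in the initial parameter error}.$$
Their bound requires one gain that stabilizes all admissible models. It leaves open which of these terms are necessary and how the size of the parameter set enters.

Several related results have appeared. A pure ratio bound is derived in [4] for non-adaptive MPC with sufficiently small model error. Large uncertainty is admitted in [5] for stable plants, with a bound that grows with the initial parameter error. For completely unknown linear systems, a cost exponential in the system dimension is unavoidable [6], but the base of the exponential is not identified there. Exact minimax solutions exist for special structures, such as the $\ell_2$-gain problems in [7] and the scalar problems in [8], [9]. Cost ratios were also used to measure the value of model information in [10]. None of these works determines the optimal ratio for multivariable systems with affine uncertainty.

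This work determines that ratio in the noise-free, full state measurement setting of [1]. Let $d$ be the number of uncertain directions, which is at most the number of parameters.

1. Without constraints, the best factor that deterministic controllers can guarantee for true plants with robustness margin above $b$ is characterized exactly (Thm. 1). It equals $b^{-2}$ for $d=1$ and is of order $\kappa^{-2d}$ in general, where $\kappa$ depends only on $b$. Offsets, the parameter error and the size of the parameter set do not appear.
2. For stable plants with input constraints and a known Hankel norm bound, the best factor grows only like $\ln^2d$, and the guarantee holds for every initial state (Thm. 2).
3. For bounded polytopic constraints and a known peak gain bound, constraint satisfaction and a multiplicative cost bound hold on a scaled copy of the feasible set of the true plant (Thm. 3).

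Optimality is meant in the worst case over all model families, and the lower bounds use at least $d$ inputs. Sec. II introduces the scheme, which plans only as far ahead as all unfalsified models agree. Sec. III contains the main results and Sec. IV an example. Small disturbances and randomized controllers are treated in the appendix.

*Notation.* Write $\|x\|_Q^2=x^\top Qx$. The orthogonal projection onto a subspace $\mathcal S$ is $\mathrm{pr}_{\mathcal S}$, and $\oplus$, $\ominus$ denote orthogonal sum and difference. For a block vector $g$, $[g]_j$ is its $j$-th block, and $g_{<j}$, $g_{\ge j}$ collect the indicated blocks. Operator norms are induced norms.

## II. Problem setup and preliminaries

The plant is
$$x_{k+1}=A(\theta^*)x_k+B(\theta^*)u_k,\qquad x_k\in\mathbb R^n,\quad u_k\in\mathbb R^m,\tag{1}$$
and its state is measured exactly.

**Assumption 1.** $(A(\theta),B(\theta))=(A_0,B_0)+\sum_{i=1}^p(A_i,B_i)[\theta]_i$ with known matrices. The parameter $\theta^*$ lies in a known set $\Theta\subseteq\mathbb R^p$, which may be all of $\mathbb R^p$. The pair $(A(\theta^*),B(\theta^*))$ is stabilizable.

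The *uncertainty dimension* of this model family is
$$d:=\min\Big\{p,\ \operatorname{rank}\big[\,[A_1\ B_1]^\top\ \cdots\ [A_p\ B_p]^\top\big]\Big\},\tag{2}$$
and $d\ge1$ is assumed. The constraints are $(x_k,u_k)\in\mathbb Z:=\{(x,u)\mid Fx+Gu\le\mathbf 1\}$. The cost of a finite or infinite trajectory $z=\{(x_k,u_k)\}$ is
$$\|z\|^2:=\sum_k\|x_k\|_Q^2+\|u_k\|_R^2,\qquad Q,R\succ0.$$
Let $V_\infty(x_0)$ be the least IH cost of (1) subject to the constraints. A *controller* is any deterministic rule that computes $u_k$ from $x_0,\dots,x_k$ and the known data. Its IH cost is $J_\infty(x_0)$.

Let $\|x\|_P^2$ be the unconstrained optimal cost of (1), which is attained by the linear quadratic regulator (LQR). The *recovery gain* $h^*$ of the true plant is the least number such that
$$\|x_T\|_P^2\le h^{*2}\sum_{k<T}\big(\|x_k\|_Q^2+\|u_k\|_R^2\big)\tag{3}$$
for all $T$ and all trajectories starting at the origin. It compares the cost of returning from a state with the cost of reaching it.

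**Remark 1.** This is a classical quantity. The states reachable at unit cost in $T$ steps form the ellipsoid with shape matrix $S_T$, where $S_0=0$ and $S_{T+1}=AS_T(I+QS_T)^{-1}A^\top+BR^{-1}B^\top$. Hence $h^{*2}=\lambda_{\max}(PS)$, where $S=\lim S_T$ solves the filter Riccati equation. The number $(1+h^{*2})^{-1/2}$ is the optimal normalized coprime factor stability margin of the weighted plant [11]. The formula for $h^*$ remains valid for $Q\succeq0$ with $(Q,A)$ detectable. Stabilizing Riccati solutions depend continuously on the data [12], so $h^*$ is continuous in $Q$ at such points.

### A. Parameter estimation

Only linear equations are used. Set $\Theta_0=\mathbb R^p$ and
$$\Theta_{k+1}=\{\theta\in\Theta_k\mid x_{k+1}=A(\theta)x_k+B(\theta)u_k\}.$$
Let $\mathcal K_k$ be the subspace of pairs $(x,u)$ for which all $\theta\in\Theta_k$ predict the same successor. A pair outside $\mathcal K_k$ is called *informative*. Selecting inputs online to raise the rank of the data is an idea from experiment design [13].

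### B. Adaptive MPC

The design parameters are a tolerance $\varepsilon>0$, an input weight $\rho\ge1$ and constraint scalings $s_0,\dots,s_d\in(0,1]$. Unless stated otherwise, $\rho=s_j=1$. Let $\|z\|_\rho$ be the trajectory norm with $\rho R$ in place of $R$. If $x_0=0$, the input is zero. Otherwise the scheme runs in phases $j=0,1,\dots$, which start at times $t_j$ with $t_0=0$.

1. Predict from $\hat x_0=x_{t_j}$ with any $\hat\theta\in\Theta_{t_j}$. Let $N_j$ be the least $N\ge1$ for which some input sequence, feasible or not, makes $(\hat x_{N-1},u_{N-1})$ informative. Set $N_j=\infty$ if there is none.
2. Compute the minimizing trajectory $\bar z_j$ of
$$\min\sum_{l<N_j}\|\hat x_l\|_Q^2+\rho\|u_l\|_R^2\quad\text{s.t.}\quad(\hat x_l,u_l)\in s_j\mathbb Z,\ \ l<N_j.\tag{4}$$
3. If $N_j=\infty$, follow $z_j=\bar z_j$ forever. Otherwise follow a feasible plan $z_j=\bar z_j+e_j$ whose last pair is informative and for which $\|e_j\|_\rho\le\varepsilon\|x_0\|_Q/(5d)$. Set $t_{j+1}=t_j+N_j$.

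For finite $N_j$, (4) is a quadratic program without terminal conditions. For $N_j=\infty$ it is the constrained LQR problem [14].

**Lemma 1.** For every input sequence, the pairs predicted in (4) are those of the true plant. Either $N_j\le n+1$ or $N_j=\infty$. If $N_j$ is finite and (4) is strictly feasible, step 3 can be carried out. The number $\nu$ of finite phases is at most $d$.

*Proof.* By minimality of $N_j$, all predicted pairs before the last lie in $\mathcal K_{t_j}$, where $\hat\theta$ and $\theta^*$ agree. This gives the first claim.

All predicted pairs up to index $l$ lie in $\mathcal K_{t_j}$ if and only if this subspace contains all $(0,u)$, all $(A(\hat\theta)^ix_{t_j},0)$ with $i\le l$, and all $(A(\hat\theta)^iB(\hat\theta)u,0)$ with $i<l$. By the Cayley–Hamilton theorem, this holds for all $l$ if it holds for $l=n$.

The input sequences with a non-informative last pair lie in a proper affine subspace. The other sequences are therefore dense in any convex feasible set with nonempty interior.

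Finally, an informative pair lowers $\dim\Theta_k$ and raises $\dim\mathcal K_k$. Since $\dim\Theta_0=p$ and the codimension of $\mathcal K_0$ is the rank in (2), $\nu\le d$. ∎

With $e_\nu:=0$, the perturbations satisfy
$$\sum_j\|e_j\|_\rho\le\varepsilon\|x_0\|_Q/5.\tag{5}$$

The analysis also uses Arveson's distance formula in finite dimensions.

**Lemma 2** ([15], [16]). Let $\mathcal N_0\supseteq\dots\supseteq\mathcal N_d$ and $\mathcal G_0\supseteq\dots\supseteq\mathcal G_d$ be Euclidean spaces and let $X_0:\mathcal N_0\to\mathcal G_0$ be linear. Then
$$\min\{\|X_0+Y\|\ :\ Y\mathcal N_j\subseteq\mathcal G_j\ \forall j\}=\max_j\big\|\mathrm{pr}_{\mathcal G_0\ominus\mathcal G_j}X_0|_{\mathcal N_j}\big\|.$$
In particular, a lower triangular matrix whose rectangular corners inside the triangle have norm at most $c$ is the lower triangular part of a matrix of norm at most $c$.

## III. Closed-loop IH performance bounds

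The closed-loop cost is first related to the norm of a block triangular matrix. It is then shown that no controller can improve on this relation, and the largest possible norm is estimated. Constraints are added afterwards.

### A. Unconstrained systems

In this subsection $F=0$ and $G=0$. Let $\mathcal U=\bigoplus_{j=0}^d\mathcal U_j$ and $\mathcal Y=\bigoplus_{j=0}^d\mathcal Y_j$ be Euclidean spaces with blocks of arbitrary finite dimension, and let $\mathcal H_j=\mathcal U_j\oplus\mathcal Y_j$. A *causal map of depth $d$* is a linear map $M:\mathcal U\to\mathcal Y$ with $M_{ij}=0$ for $i\le j$. Its graph is $\mathcal G=\{v+Mv\mid v\in\mathcal U\}$.

In analogy with (3), let $h(M)$ be the least number such that for all $g\in\mathcal G$ and $1\le j\le d$ there is $g'\in\mathcal G$ with
$$g'_{<j}=g_{<j},\qquad\|g'_{\ge j}\|\le h(M)\|g_{<j}\|.\tag{6}$$
For $h>0$, define
$$\alpha_d(h):=\sup\{1+\|M\|^2\mid M\text{ causal of depth }d,\ h(M)<h\}.\tag{7}$$
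Appending zero-dimensional blocks shows that $\alpha_d(h)$ is nondecreasing in $d$.

**Proposition 1.** Let Asm. 1 hold with $h^*<h$ and no constraints. Then, for all $x_0$,
$$J_\infty^{\rm MPC}(x_0)\le(1+\varepsilon)^2\alpha_d(h)V_\infty(x_0).$$

*Proof.* Fix the phases of the actual run. For $j<\nu$, let $\mathcal H_j$ be the space of trajectories of (1) on $[t_j,t_{j+1})$ with arbitrary initial state. Let $\mathcal U_j$ consist of those starting at the origin, and put $\mathcal Y_j=\mathcal H_j\ominus\mathcal U_j$. Let $\mathcal U_\nu=\{0\}$, and let $\mathcal Y_\nu$ be the space of LQR trajectories on $[t_\nu,\infty)$.

The $\mathcal Y_j$-component of a piece of trajectory is the cheapest piece with the same initial state, so it is a linear function of that state. Hence the trajectories that start at the origin and follow the LQR after $t_\nu$ form the graph of a causal map $M$ of depth $\nu$. Switching to the LQR at $t_j$ and using (3) gives $h(M)\le h^*$.

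By Lem. 1, the closed-loop trajectory is $z=\bar z+e$ with $\bar z\in\mathcal Y$ and $e\in\mathcal U$. Write the optimal trajectory as $z^*=v^*+y^*$ with $v^*\in\mathcal U$ and $y^*\in\mathcal Y$. Since $z-z^*$ lies in the graph, $\bar z-y^*=M(e-v^*)$. Therefore
$$\|z\|\le\|y^*-Mv^*\|+\|e+Me\|\le\sqrt{1+\|M\|^2}\,\big(\|z^*\|+\|e\|\big).$$
The claim follows from (5) and $\|x_0\|_Q\le\|z^*\|$. ∎

The next result turns any causal map into a model family. As in [6], the plant is revealed only in the directions that the controller has tried.

**Proposition 2.** For every $\alpha<\alpha_d(h)$ there are a family of uncertainty dimension $d$, a box $\Theta$, weights $Q,R\succ0$ and a state $x_0$ with the following property. For every controller there is $\theta^*\in\Theta$ with $h^*<h$ and $J_\infty(x_0)>\alpha V_\infty(x_0)$. The matrix $A$ can be taken known and nilpotent.

*Proof.* Choose $M$ with $h(M)<h$, $\mu:=\|M\|>0$ and $1+\mu^2>\alpha$. Adding zero columns, assume $\mathcal U_j\ne\{0\}$ for $j<d$. Take unit vectors with $M\bar v=\mu\bar y$ and $M^\top\bar y=\mu\bar v$. Note that $[\bar v]_d=0$.

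*The plant.* Consider the system with input $v_k\in\mathcal U$ and state $x_k=(v_{k-1},\dots,v_{k-d},\sigma_k)$. Here $\sigma_k\in\mathbb R^{d+1}$ is an autonomous shift register, with $[\sigma_{k+1}]_0=0$ and $[\sigma_{k+1}]_{i+1}=[\sigma_k]_i$. Define $C$ by
$$[Cx_k]_i=\sum_{j<i}M_{ij}[v_{k-i+j}]_j+[\sigma_k]_i[\bar y]_i.$$
Let $x_0$ be zero except for $[\sigma_0]_0=1$. Extend all signals by zero to negative times, and for each integer $t$ put $v^t=([v_{t+j}]_j)_j$ and $y^t=([Cx_{t+j}]_j)_j$. Then
$$y^0=Mv^0+\bar y,\qquad y^t=Mv^t\quad(t\ne0).$$
For $Q=C^\top C$ and $R=I$, the cost is $\sum_t\|v^t\|^2+\|y^t\|^2$. The input with $v^0=-\mu\bar v/(1+\mu^2)$ and $v^t=0$ otherwise has cost $1/(1+\mu^2)$.

From the zero state, $y^t=Mv^t$ for all $t$. The blocks of $v^t+y^t$ that occur before time $T$ are those with $j<T-t$. Applying (6) for each $t$ shows that the recovery gain is at most $h(M)$. By Rem. 1, for $Q=C^\top C+\delta I$ with small $\delta>0$ one still has $h^*<h$ and $\alpha V_\infty(x_0)<1$.

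*The uncertainty.* For $j<d$ choose unit vectors $\xi_j\in\mathcal U_j$ with $[\bar v]_j=\|[\bar v]_j\|\,\xi_j$, and let $\mathcal W$ be their span. Put $v_k=Uu_k$, where $U$ is the identity on $\mathcal W^\perp$ and acts on $\mathcal W$ by an unknown $d\times d$ matrix with entries in $[-1,1]$. This family has uncertainty dimension $d$. For orthogonal $U$, the values $h^*$ and $V_\infty(x_0)$ are those above.

*The parameter.* Run the given controller for $j=0,\dots,d-1$. When it produces $u_j$, choose a unit vector $\omega_j\in\mathcal W$ orthogonal to $\omega_0,\dots,\omega_{j-1}$ such that
$$\mathrm{pr}_{\mathcal W}u_j\in\operatorname{span}\{\omega_0,\dots,\omega_j\},\qquad\langle\omega_j,u_j\rangle\ge0.$$
Declare $U\omega_j=\xi_j$, which determines $x_{j+1}$. The result is a fixed orthogonal $U$ that reproduces this run, and
$$\langle\bar v,v^0\rangle=\sum_{j<d}\|[\bar v]_j\|\,\langle\omega_j,u_j\rangle\ge0.$$
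Hence $J_\infty(x_0)\ge\langle\bar y,y^0\rangle^2=(1+\mu\langle\bar v,v^0\rangle)^2\ge1>\alpha V_\infty(x_0)$. ∎

It remains to estimate (7). Consider the ellipse
$$\mathcal E=\{s\in\mathbb C:\ |s|+|1-s|<\sqrt{1+h^2}\}.$$
Let $\varphi$ map $\mathcal E$ conformally onto the unit disc with $\varphi(0)=0$ and $\varphi'(0)>0$. By symmetry, $\varphi$ is real and increasing on $\mathcal E\cap\mathbb R$. Define $\kappa:=\varphi(1)\in(0,1)$.

The classical formula for this map [17] can be written as $\varphi(\sin^2t)=\kappa\,\mathrm{sn}^2(2Kt/\pi,\kappa)$ for $|\operatorname{Im}t|<\frac12\operatorname{arsinh}h$, where $K$ is the complete elliptic integral. Thus $\kappa$ is the elliptic modulus
$$\kappa=4\sqrt q\prod_{i\ge1}\left(\frac{1+q^{2i}}{1+q^{2i-1}}\right)^4,\qquad q=\big(\sqrt{1+h^2}-h\big)^2.\tag{8}$$

The following theorem is the main result. Its proof borrows the parallel projection view of robustness [18] and the conformal mapping method for stability margins [19].

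**Theorem 1.** Consider unconstrained systems under Asm. 1, and let $d\ge1$ and $h>0$. Call $\alpha$ *achievable* if every model family of uncertainty dimension at most $d$, with any $Q,R\succ0$, admits a deterministic controller such that
$$J_\infty(x_0)\le\alpha V_\infty(x_0)\quad\text{for all }x_0\text{ and all }\theta^*\in\Theta\text{ with }h^*<h.$$
The infimum of the achievable numbers is $\alpha_d(h)$. The scheme of Sec. II-B, which uses neither $h$ nor $\Theta$, achieves $(1+\varepsilon)^2\alpha_d(h)$. Moreover, $\alpha_1(h)=1+h^2$ and
$$\kappa^{-2d}\ \le\ \alpha_d(h)\ \le\ 1+\frac{4\kappa^2(1+h^2)}{(1-\kappa^2)^2}\,\kappa^{-2d}.\tag{9}$$

*Proof.* The first two claims are Props. 1 and 2. For $d=1$, (6) gives $h(M)=\|M\|$, so $\alpha_1(h)=1+h^2$. Steps 1–3 prove the upper bound in (9) for a fixed $M$ with $h(M)<h$. Steps 4 and 5 prove the lower bound.

*Step 1: a causal projection.* Let $\mathcal G_j=\mathcal G\cap\mathcal H_{\ge j}$ and $\mathcal N_j=\mathrm{pr}_{\mathcal G^\perp}\mathcal H_{\ge j}$. The projection onto $\mathcal G$ along $\mathcal Y$ maps $\mathcal H_{\ge j}$ into $\mathcal G_j$. Write it as $\mathrm{pr}_{\mathcal G}+X_0\,\mathrm{pr}_{\mathcal G^\perp}$ with $X_0:\mathcal G^\perp\to\mathcal G$.

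Every element of $\mathcal N_j$ has the form $w-g$, with $w\in\mathcal H_{\ge j}\ominus\mathcal G_j$ and $g=\mathrm{pr}_{\mathcal G}w\in\mathcal G\ominus\mathcal G_j$. Since $g+X_0(w-g)\in\mathcal G_j$,
$$\mathrm{pr}_{\mathcal G\ominus\mathcal G_j}X_0(w-g)=-g.$$
Being orthogonal to $\mathcal G_j$, the vector $g$ is the shortest element of $\mathcal G$ with past $g_{<j}$. So (6) gives $\|g_{\ge j}\|\le h(M)\|g_{<j}\|$. Together with $\|g\|^2=\langle g_{\ge j},w\rangle$, this yields
$$\|g\|^2\le\frac{h(M)^2}{1+h(M)^2}\big(\|g\|^2+\|w-g\|^2\big),$$
i.e., $\|g\|\le h(M)\|w-g\|$. By Lem. 2 there is $X:\mathcal G^\perp\to\mathcal G$ with $\|X\|\le h(M)$ such that
$$\Pi:=\mathrm{pr}_{\mathcal G}+X\,\mathrm{pr}_{\mathcal G^\perp}$$
maps each $\mathcal H_{\ge j}$ into $\mathcal G_j$. Thus $\Pi$ is a block lower triangular projection onto $\mathcal G$ with $\|\Pi\|<\sqrt{1+h^2}$.

*Step 2: the numerical range of $\Pi$ lies in $\mathcal E$.* For a complex unit vector $v$, put $s=\langle\Pi v,v\rangle$ and $r=\|\mathrm{pr}_{\mathcal G}v\|^2$. Then $|s-r|^2\le\|X\|^2r(1-r)$. If $r\in\{0,1\}$, then $s=r\in\mathcal E$. Otherwise the Cauchy–Schwarz inequality gives
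$$(|s|+|1-s|)^2\le\frac{|s|^2}{r}+\frac{|1-s|^2}{1-r}=1+\frac{|s-r|^2}{r(1-r)}<1+h^2.$$

*Step 3: the Schwarz lemma.* For a block lower triangular $L$, let $L(\lambda)$ have the blocks $\lambda^{i-j}L_{ij}$. Fix a real unit vector $y\in\mathcal Y$ and consider the polynomial $f(\lambda)=\langle\Pi(\lambda)y,y\rangle$.

For $|\lambda|=1$, $\Pi(\lambda)$ is unitarily similar to $\Pi$, so $f(\lambda)\in\mathcal E$. Since $|f|+|1-f|$ is subharmonic, $f$ maps the closed disc into $\mathcal E$. Elements of $\mathcal G_j$ have no $\mathcal Y_j$-component, so the diagonal blocks of $\mathrm{pr}_{\mathcal Y}\Pi$ vanish and $f(0)=0$. The Schwarz lemma gives $\varphi(f(\kappa))\le\kappa=\varphi(1)$, and hence $f(\kappa)\le1$.

Put $W=I-\mathrm{pr}_{\mathcal Y}\Pi|_{\mathcal Y}$. It is block lower triangular with identity diagonal blocks, and $W(\kappa)$ has just been shown to have a nonnegative quadratic form. The same then holds for $W(\kappa)^{-1}=W^{-1}(\kappa)$. Testing this form on $y_i\pm y_j$, with unit vectors $y_i\in\mathcal Y_i$ and $y_j\in\mathcal Y_j$, gives
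$$\|[W^{-1}]_{ij}\|\le2\kappa^{j-i}$$
for $i>j$. For $i\le j$ this inequality is trivial. The part of $W^{-1}$ with indices $1\le i,j\le d$ therefore has norm at most
$$2\Big(\sum_{i=1}^d\kappa^{-2i}\Big)^{1/2}\Big(\sum_{j=1}^d\kappa^{2j}\Big)^{1/2}\le\frac{2\kappa^{1-d}}{1-\kappa^2}.$$
Applying $\mathrm{pr}_{\mathcal Y}$ to $\Pi(v+Mv)=v+Mv$ gives $WM=\mathrm{pr}_{\mathcal Y}\Pi|_{\mathcal U}$. This operator has norm at most $\sqrt{1+h^2}$, and its block row $0$ vanishes. Hence
$$\|M\|\le\frac{2\kappa^{1-d}\sqrt{1+h^2}}{1-\kappa^2},$$
which is the upper bound.

*Step 4: a plant with a pole near $1/\kappa$.* Fix $1<a<1/\kappa$ and put
$$\psi(\lambda)=\varphi^{-1}(\kappa a\lambda),\qquad\zeta(\lambda)=\frac{1-a\lambda}{a-\lambda}.$$
The function $\psi$ is injective near the closed unit disc, with $\psi(0)=0$ and $\psi(1/a)=1$. Thus
$$1-\psi=\zeta f_1^2,\qquad\psi=\lambda f_2^2,$$
where $f_1,f_2$ have real Taylor coefficients and are analytic and zero-free near the closed disc. On the unit circle $|\zeta|=1$, so $|f_1|^2+|f_2|^2<\sqrt{1+h^2}$ there.

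Replace $f_1,f_2$ by Taylor polynomials of high degree. Then $f_1$, $f_2$ and $\Delta:=\zeta f_1^2+\lambda f_2^2$ have no zeros in the closed disc. With $\lambda$ read as the unit delay,
$$\Phi=\frac1\Delta\begin{bmatrix}\zeta f_1\\ \lambda f_2\end{bmatrix}\begin{bmatrix}f_1&f_2\end{bmatrix}$$
is a stable causal filter with $\ell_2$-gain below $\sqrt{1+h^2}$.

Let $(A,B,C)$ be a minimal realization of $\lambda f_2/(\zeta f_1)$. Then $a$ is an eigenvalue of $A$. The filter $\Phi$ maps every signal to an input-output trajectory of this plant from the origin, and it leaves such trajectories unchanged. Applied to a trajectory truncated at time $T$, it returns a continuation whose total norm is at most $\|\Phi\|$ times that of the past. So the recovery gain is below $h$ for $Q=C^\top C$ and $R=1$. By Rem. 1, the same holds for some $Q\succ0$.

*Step 5: hiding the input direction.* Consider $x_{k+1}=Ax_k+B\theta^\top u_k$ with $\theta,u_k\in\mathbb R^d$ and $R=I$. For $\|\theta\|=1$, the matrix $P$ and the recovery gain are those of Step 4. Let $Ax_0=ax_0$ with $x_0\ne0$.

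Feed any controller the states $a^kx_0$, $k<d$, and record $u_0,\dots,u_{d-1}$. Choose a unit vector $\theta^*$ orthogonal to $u_0,\dots,u_{d-2}$, so that these states are the true ones. One of the two signs of $\theta^*$ gives $\|x_d\|_P\ge a^d\|x_0\|_P$. Then $J_\infty(x_0)\ge a^{2d}V_\infty(x_0)$. By Prop. 1, $\alpha_d(h)\ge a^{2d}$, and $a\to1/\kappa$ completes the proof. ∎

**Remark 2.** Step 5 uses exactly $p=d$ parameters. Thus $\kappa^{-2}$ is also the exact growth rate of the worst-case ratio per unknown parameter. For $d\ge2$, no closed form of (7) is claimed.

**Remark 3.** The scheme ignores $\Theta$, so its bound does not tend to one as $\Theta$ shrinks. For a particular small set, the methods of [2], [4] can perform better. Thm. 1 says that no such advantage holds uniformly over model families. By Prop. 2, this remains true for boxes $\Theta$ with a common stabilizing gain.

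### B. Constrained systems

The minimizer $\bar z_j$ is the point of least norm in a convex set. Every $w$ that is feasible in (4) therefore satisfies $\|\bar z_j\|_\rho^2+\|\bar z_j-w\|_\rho^2\le\|w\|_\rho^2$, and so
$$\big(\|z_j\|_\rho^2+\|z_j-w\|_\rho^2\big)^{1/2}\le\|w\|_\rho+\sqrt2\,\|e_j\|_\rho.\tag{10}$$

For a stable plant, the *Hankel norm* $\eta^*$ is the least number such that
$$\sum_{k\ge T}\|x_k\|_Q^2\le\eta^{*2}\sum_{k<T}\|u_k\|_R^2$$
whenever $x_0=0$ and $u_k=0$ for $k\ge T$. Let $\tau_d$ be the largest norm of the lower triangular part of a $d\times d$ matrix of norm one. It is known [20] that $\tau_1=1$, $\tau_2=2/\sqrt3$ and $\tau_d=\frac1\pi\ln d+O(1)$.

**Theorem 2.** Let Asm. 1 hold with input constraints only ($F=0$). Let $A(\theta^*)$ be Schur stable with $\eta^*<\eta$ for a known $\eta$. With $\rho=1+\tau_d^2\eta^2$, the scheme satisfies the constraints and, for all $x_0\in\mathbb R^n$,
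$$J_\infty^{\rm MPC}(x_0)\le(1+\varepsilon)^2\,(1+\tau_d^2\eta^2)\,V_\infty(x_0).$$
No factor below $1+\tau_d^2\eta^2$ can be guaranteed by deterministic controllers for all such families of uncertainty dimension $d$.

*Proof.* The zero input is strictly feasible in (4) and has finite cost. So the scheme is well defined, and its trajectory $z=(x,u)$ has finite cost. Let $(x^*,u^*)$ be the optimal trajectory. State and input sequences are measured with the weights $Q$ and $R$.

Partition the input-to-state operator of (1) according to the phases, and let $L$ be its strictly block lower triangular part. Its corners have norm at most $\eta^*$. Compressing $L$ to one unit vector in each input block and each state block gives a $\nu\times\nu$ triangular matrix with the same corner bound. By Lem. 2, that matrix has norm at most $\tau_d\eta^*$. The unit vectors are arbitrary, so $1+\|L\|^2\le\rho$.

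In phase $j$, compare $z_j$ with the feasible plan that applies $u^*$ from the actual state $x_{t_j}$. These plans concatenate to $w=(x^*+L(u-u^*),u^*)$. Put
$$Z=\|z\|_\rho,\qquad Y=\sqrt{\rho V_\infty(x_0)},\qquad D=\sqrt\rho\,\|u-u^*\|,\qquad E=\sqrt2\,\|e\|_\rho.$$
By the Cauchy–Schwarz inequality,
$$\|w\|_\rho^2\le(1+\|L\|^2)\big(\|x^*\|^2+\|u-u^*\|^2\big)+\rho\|u^*\|^2\le Y^2+D^2.$$
Also $D\le\|z-w\|_\rho$ and $D\le Z+Y$. Combining (10) over all phases gives
$$Z^2+D^2\le\big(\sqrt{Y^2+D^2}+E\big)^2\le Y^2+D^2+2E(2Y+Z)+E^2.$$
Hence $(Z-E)^2\le(Y+2E)^2$. By (5), $\|z\|\le Z\le Y+3E\le(1+\varepsilon)Y$.

For the converse, take a $d\times d$ matrix of norm below $\eta$ whose triangular part has norm close to $\tau_d\eta$. Regard that part as a causal map $M$ with scalar blocks, rows $1,\dots,d$ and columns $0,\dots,d-1$. Apply the construction of Prop. 2. For $\delta=0$ and orthogonal $U$, the Hankel operator of the plant is the direct sum of the corners of $M$. Thus $\eta^*<\eta$ for small $\delta$. Given any input constraint set, scale $x_0$ so that the comparison input used there is feasible for every orthogonal $U$. The rest of that proof is unchanged. ∎

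For state constraints, a peak version of (3) is needed. Let $\mathbb Z$ be bounded. Let $\beta^*$ be the least number with the following property: if a trajectory from the origin stays in $\operatorname{conv}(\mathbb Z\cup-\mathbb Z)$ before time $T$, then its LQR continuation stays in $\beta^*\mathbb Z$. It is finite, because $x_T$ ranges over a bounded set and the LQR is stabilizing.

**Theorem 3.** Let Asm. 1 hold, let $\mathbb Z$ be bounded and let $\beta\ge\beta^*$ be known. Put $\gamma_j=1+2\sum_{i=1}^j\beta^i$, and run the scheme with $\rho=1$ and $s_j=\gamma_j/\gamma_d$. If $V_\infty(\gamma x_0)<\infty$ for some $\gamma>\gamma_d$, then the scheme is well defined, the constraints hold at all times, and
$$J_\infty^{\rm MPC}(x_0)\le(1+\varepsilon)^2\,(1+h^{*2})^d\,\gamma^{-2}V_\infty(\gamma x_0).$$
Here $\gamma^{-2}V_\infty(\gamma x_0)$ is the optimal cost from $x_0$ under the tightened constraint set $\gamma^{-1}\mathbb Z$.

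*Proof.* Let $z^*=(x^*,u^*)$ be optimal from $x_0$ under $\gamma^{-1}\mathbb Z$. On $[t_j,\infty)$, let $w^j$ be the sum of $z^*$ and the LQR trajectory from $x_{t_j}-x^*_{t_j}$. It is a trajectory of (1) starting at $x_{t_j}$.

Since $\gamma^{-1}<s_0$, the trajectory $w^0=z^*$ is strictly feasible in phase $0$. Suppose the phases before $j\ge1$ have been completed. Before $t_j$, the difference $z-z^*$ stays in $(s_{j-1}+\gamma^{-1})\operatorname{conv}(\mathbb Z\cup-\mathbb Z)$. So $w^j$ stays in $s\mathbb Z$ with
$$s=\gamma^{-1}+\beta(s_{j-1}+\gamma^{-1})<\frac{1+\beta(\gamma_{j-1}+1)}{\gamma_d}=s_j.$$
By induction and Lem. 1, every phase can be carried out and the constraints hold.

For $j<\nu$, split $w^j$ at $t_{j+1}$ into $w^j_-$ and $w^j_+$. The difference $z_j-w^j_-$ starts at the origin, and $w^{j+1}-w^j_+$ is its LQR continuation. By (3),
$$\|w^{j+1}\|^2\le\big(\|w_+^j\|+h^*\|z_j-w_-^j\|\big)^2\le(1+h^{*2})\big(\|w_+^j\|^2+\|z_j-w_-^j\|^2\big).$$
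Put $c_j^2=\sum_{i<j}\|z_i\|^2+\|w^j\|^2$. The last inequality and (10) give
$$c_{j+1}\le\sqrt{1+h^{*2}}\,\big(c_j+\sqrt2\,\|e_j\|\big).$$
The claim follows from $c_0=\|z^*\|\ge\|x_0\|_Q$, $J_\infty^{\rm MPC}(x_0)\le c_\nu^2$ and (5). ∎

Without constraints, the same recursion applies with $z^*$ the LQR trajectory. Together with Prop. 2, it gives $\alpha_d(h)\le(1+h^2)^d$, which improves on (9) for small $d$.

## IV. Numerical example

The table evaluates (8) for several margins $b=(1+h^2)^{-1/2}$.

| Margin $b$ | $1/\sqrt2$ | $0.5$ | $0.25$ | $0.1$ |
|---|---|---|---|---|
| Ratio for one parameter, $b^{-2}$ | 2 | 4 | 16 | 100 |
| Asymptotic factor per parameter, $\kappa^{-2}$ | 1.06 | 1.46 | 4.39 | 25.4 |

Multiplying the one-parameter losses thus overestimates the growth considerably.

As a specific family, take
$$x_{k+1}=2x_k+\theta^\top u_k,\qquad\theta\in\mathbb R^d,\quad\|\theta\|=\sqrt3,\quad Q=1,\quad R=I.$$
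Here $P=1+2/\sqrt3$, $S=3P$ and $h^*=2+\sqrt3$. The scheme applies $d$ small, linearly independent inputs and then the LQR. As $\varepsilon\to0$, its cost ratio tends to
$$4^d+\frac{4^d-1}{3P}\approx1.155\cdot4^d-0.155.$$
No controller does better in the worst case, since Step 5 above forces $|x_k|\ge2^k|x_0|$ for $k\le d$. Formula (8), which sees only $h^*$, gives $\kappa^{-2}\approx4.13$, close to the actual rate $4$.

Now add the constraints $|x|\le1$ and $\|u\|_\infty\le1$. With known $\theta$, every $|x_0|\le1$ can be regulated. With unknown $\theta$, constraint satisfaction can only be guaranteed if $|x_0|\le2^{-d}$. An exponential reduction of the feasible set, as in Thm. 3, is therefore unavoidable in general.

## V. Conclusion

For noise-free linear systems with affine uncertainty, the smallest worst-case ratio between the cost of a deterministic adaptive controller and the optimal cost has been determined in two settings. Without constraints, it grows exponentially in the uncertainty dimension, at a rate fixed by the robustness margin of the true plant. For stable, input-constrained plants with a known Hankel norm bound, it grows like the squared logarithm of that dimension. In both cases a predictive scheme approaches the optimum, whatever the size of the parameter set. Sharp constants under state constraints and a quantitative treatment of noise are not obtained here.

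## Appendix

The scheme uses exact measurements and arbitrarily small perturbations. The value in Thm. 1 does not depend on this idealization, in the following sense.

**Proposition 3.** Consider an unconstrained family with compact $\Theta$, all of whose members are stabilizable with recovery gain below $h$. Fix $x_0\ne0$ and $\alpha>\alpha_d(h)$. There are $\delta>0$ and a controller such that $J_\infty(x_0)\le\alpha V_\infty(x_0)$ for all $\theta^*\in\Theta$ and all additive process and measurement disturbances of $\ell_2$-norm at most $\delta$.

*Proof.* Choose $\varepsilon$ with $(1+\varepsilon)^2\alpha_d(h)<\alpha$. A *node* is a noise-free history of the scheme up to the start of a phase. Let $\Xi\subseteq\Theta$ be the nonempty compact set of parameters that generate it. The claim is that some controller begins with the inputs of the node and meets the bound on an open neighborhood $O$ of $\Xi$ in $\Theta$, for some $\delta>0$. At the root this is the proposition. It is proved by backward induction on the phase index, which is at most $d$.

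Suppose $N_j=\infty$, and let $\mathcal X$ be the span of all predicted states. All $\theta\in\Xi$ have the same $B$, whose range lies in $\mathcal X$, and the same restriction of $A$ to the invariant subspace $\mathcal X$. Take the LQR gain of the restricted system and extend it by zero on $\mathcal X^\perp$. This gain reproduces the noise-free run. It stabilizes every $\theta\in\Xi$, because the dynamics on $\mathbb R^n/\mathcal X$ are uncontrollable and hence stable. Near $\Xi$, the cost is jointly continuous in $\theta$ and the disturbances, and $V_\infty$ is continuous in $\theta$. Compactness gives $O$ and $\delta$.

Suppose $N_j<\infty$. Let $\chi(\theta)$ be the noise-free state at $t_{j+1}$ under the inputs of the node and of phase $j$. It is continuous in $\theta$. Each $\xi\in\chi(\Xi)$ defines a child node with a neighborhood $O_\xi$. By compactness, there is $r_\xi>0$ such that
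$$\operatorname{dist}(\theta,\Xi)<r_\xi\ \text{ and }\ \|\chi(\theta)-\xi\|<3r_\xi\quad\Longrightarrow\quad\theta\in O_\xi.$$
Cover $\chi(\Xi)$ by finitely many open balls with centers $\xi$ and radii $r_\xi$. At time $t_{j+1}$, select one of these centers within $2r_\xi$ of the measured state and continue with its controller. For small $O$ and $\delta$, such a center exists, and every such center satisfies $\theta^*\in O_\xi$. ∎

Randomization does not improve the exponential rate in $d$.

**Proposition 4.** For $1<a<1/\kappa$ there are an unconstrained family with uncertainty dimension $d$ and $p=d^2$ parameters, and an initial state, such that every randomized controller has $\mathbb E J_\infty\ge a^{2(d-1)}V_\infty/d$ for some $\theta^*$ with $h^*<h$.

*Proof.* Take $d$ copies of the plant in Step 4 of Thm. 1, written as
$$X_{k+1}=AX_k+B(Uu_k)^\top,\qquad X_k\in\mathbb R^{n\times d}.$$
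Let $U$ be a uniformly random orthogonal matrix, so that $h^*<h$. Let the first column of $X_0$ be the eigenvector $x_0$ and the other columns zero. Then $V_\infty=\|x_0\|_P^2$.

Fix the random seed of the controller. Construct orthonormal vectors $\omega_0,\dots,\omega_{d-1}$ along the run, with $\omega_j$ a function of $u_0,\dots,u_j$ and $u_j\in\operatorname{span}\{\omega_0,\dots,\omega_j\}$. Given $U\omega_0,\dots,U\omega_{j-1}$, the vector $\omega_j$ is determined, and $U\omega_j$ is uniform on the unit sphere of their orthogonal complement. So $\xi=U\omega_{d-1}$ is uniform on the unit sphere and orthogonal to $Uu_0,\dots,Uu_{d-2}$. Therefore
$$J_\infty\ge\|X_{d-1}\xi\|_P^2=a^{2(d-1)}[\xi]_1^2\,V_\infty.$$
Since $\mathbb E[\xi]_1^2=1/d$, averaging over $U$ and the seed proves the claim. ∎
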